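# $L_1$ consistency of Phase-Type Maximum Likelihood and the $n^2$ Threshold of Smoothed Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Poisson smoothed histogram with $k$ bins is a phase-type density of order $k$: the density of the absorption time of a Markov chain with $k$ transient states. We study the estimator that fits the whole chain by maximum likelihood, with no restriction on its rates. For every density $f$ on $(0,\infty)$ with finite mean and $\int f\log^+f<\infty$, and every sequence $k_n\to\infty$, its expected $L_1$ error tends to zero if and only if $k_n/n^2\to0$. This is the bandwidth condition of the smoothed histogram, and it allows far more parameters than observations. We also show that, on a sufficiently large ball of twice differentiable densities supported by $[0,1]$, the minimax $L_1$ risk among estimators with $k$ phases has exact order $1/k+n^{-2/5}$. A smoothed histogram attains this order.

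*Key words and phrases:* Smoothed histograms, Phase-type distributions, Maximum likelihood, Sieves, Loop erasure, $L_1$ error.

*MSC 2020:* Primary 62G07; secondary 62G20, 60J27.

## 1 Introduction

Consider a sample of size $n$ from a density $f$ on the positive half-line. The smoothed histogram of Gawronski and Stadtmüller (1980) replaces each bin of width $1/k$ by a gamma density. Bouezmarni and Scaillet (2005) studied its consistency. Bouezmarni, Mesfioui and Rolin (2003) expanded its expected $L_1$ error under the hypothesis

$$k\to\infty,\qquad \sqrt k/n\to0. \tag{1}$$

They found a bias of order $1/k$ and a random error of order $k^{1/4}n^{-1/2}$. Thus the $k$ gamma components behave like $\sqrt k$ parameters. One may ask whether this is peculiar to the estimator, or whether it remains true when the $k$ exponential stages behind these components are arranged freely.

The free arrangements are the phase-type densities of Neuts (1981). They are commonly fitted by maximum likelihood, following Asmussen, Nerman and Olsson (1996); see Lee and Lin (2010) for Erlang mixtures. The theory of sieves, as in Geman and Hwang (1982) and Wong and Shen (1995), reduces consistency to a bound on the size of the model. The model has $2k-1$ free parameters, so counting them cannot go beyond $k$ of order $n$. Aldous and Shepp (1987) showed that the coefficient of variation is at least $k^{-1/2}$, and Yao (2002) bounded the rate of increase of the density. Neither result says how many narrow peaks a chain can place on a sample. More recently, Nguyen (2026) gave approximation rates for Erlang mixtures, and Ouimet (2026) studied minimax properties of the related gamma kernel estimator. We know of no published necessary and sufficient growth condition for the unrestricted phase-type model.

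Our main result is that, for $k\to\infty$ and $f$ of finite mean and finite entropy, (1) is exactly the condition for $L_1$ consistency of maximum likelihood over all phase-type densities of order $k$. We also prove that no estimator with $k$ phases improves the worst-case order of the smoothed histogram on a large ball of $C^2$ densities supported by $[0,1]$. No logarithmic factor is lost in either result.

The difficulty comes from cycles. A ring of $k$ states, run at rate $k^2$, turns $k$ times per unit of time while keeping its phase. Phase-type densities can therefore oscillate on a scale much finer than the spacing of the data. We show that a trajectory either passes often through a small set of states, or gathers enough independent noise to erase such oscillations.

Section 2 defines the estimators. Section 3 states the two statistical theorems and derives them from four lemmas. Section 4 proves a general theorem on the fine structure of phase-type densities and deduces those lemmas.

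## 2 The smoothed histogram and the phase-type estimator

Let $X_1,\dots,X_n$ be independent, with law $P$ and density $f$, and let $P_n$ be their empirical measure. Write $\Gamma_{(j,b)}$ for the gamma density with shape $j$ and scale $b$. When $f$ is supported by $[0,1]$, the smoothed histogram is

$$\hat f_k=\sum_{j=1}^{k}P_n\Big(\big(\tfrac{j-1}k,\tfrac jk\big]\Big)\,\Gamma_{(j,1/k)}.$$

Let $Z$ be a continuous-time Markov chain with $k$ transient states and one absorbing state, started from any law on the transient states. We denote by $\mathcal P_k$ the set of all densities of its absorption time $T$, extended by zero to the negative half-line. The following facts are immediate.

* $\mathcal P_k\subset\mathcal P_{k+1}$, and $\mathcal P_k$ is invariant under changes of scale.
* If $g\in\mathcal P_k$ and $s>0$, the normalization of $g(s+\cdot)$ on $(0,\infty)$ is in $\mathcal P_k$.
* A mixture of a member of $\mathcal P_k$ and a member of $\mathcal P_{k'}$ is in $\mathcal P_{k+k'}$.
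* A mixture of $\Gamma_{(1,b)},\dots,\Gamma_{(k,b)}$ is in $\mathcal P_k$. In particular, $\hat f_k\in\mathcal P_k$.

Put $\ell_n(g)=P_n\log g$. A *phase-type maximum likelihood estimator* of order $k=k_n$ is any estimator $\hat g_n\in\mathcal P_k$ such that

$$\ell_n(\hat g_n)\ge\sup_{g\in\mathcal P_k}\ell_n(g)-\epsilon_n, \tag{2}$$

for a numerical sequence $\epsilon_n\to0$. The supremum is finite. Indeed, Yao (2002) proved that $g(t)/t^{k-1}$ is nonincreasing for $g\in\mathcal P_k$, whence $tg(t)\le k$.

### 2.1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line, and $|A|$ is the Lebesgue measure of $A$. Expectations of suprema may be read as outer expectations. We put $I=[1,2]$.

Let $\mathcal H(L)$ be the set of densities that are $C^2$ on $[0,\infty)$, vanish on $[1,\infty)$ and satisfy $|f''|\le L$.

**Lemma 2.1** *For $f\in\mathcal H(L)$,*

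$$\|\mathbb E\hat f_k-f\|_1\le \frac L{2k},\qquad \mathbb E\|\hat f_k-\mathbb E\hat f_k\|_1\le\sqrt{2\pi}\,k^{1/4}n^{-1/2}.$$

**Proof.** We have $\mathbb E\hat f_k=S_kf$, where $S_kh(x)=\mathbb Eh(Y/k)$ and $Y$ is the sum of a Poisson$(kx)$ variable and an independent uniform variable on $[0,1]$. The operator $S_k$ preserves integrals. For $h_u(x)=(u-x)^+$, Jensen's inequality gives $S_kh_u(x)\ge h_u(x+1/(2k))$. Hence

$$\|S_kh_u-h_u\|_1=2\int_0^\infty(h_u-S_kh_u)^+\le u/k.$$

The first bound follows from $f=\int_0^1h_uf''(u)\,du$.

Poisson$(\lambda)$ probabilities are at most $\lambda^{-1/2}$, so $n\operatorname{Var}\hat f_k(x)\le\sqrt{k/x}\,S_kf(x)$. Apply the Cauchy–Schwarz inequality, using $\int(1+x)S_kf\le2$ and $\int_0^\infty x^{-1/2}(1+x)^{-1}dx=\pi$. ∎

For maximum likelihood we assume

$$\int xf(x)\,dx<\infty,\qquad\int f\log^+f<\infty. \tag{3}$$

Then $\log X_1$ and $\log f(X_1)$ are integrable. To see this, use $uv\le u\log u-u+e^v$ with $u=f(x)$, taking $v=\frac12\log(1/x)$ on $(0,1)$, and then $v=-x$.

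Under (3), for each $\epsilon>0$ there is a phase-type density $g_0$ with

$$P\log^+(f/g_0)\le\epsilon. \tag{4}$$

Indeed, Lemma 2.1 and scaling give phase-type densities $g_j\to f$ in $L_1$ and almost everywhere. Take $g_0=(1-\delta)g_j+\delta e^{-x}$. By dominated convergence, the left side of (4) has a limit at most $-\log(1-\delta)$ as $j\to\infty$.

We use the following standard inequality; see Devroye and Lugosi (2001, Chapters 2–4). Let $s\ge1$. If $\mathcal G$ consists of at most $e^s$ functions with values in $[0,1]$, or of the indicators of all unions of at most $s$ intervals, then

$$\mathbb E\sup_{G\in\mathcal G}|P_nG-PG|\le C\sqrt{s/n}. \tag{5}$$

Finally, write $\psi_\Omega(t)=\Omega\psi(\Omega t)$ and $\widehat\psi(\xi)=\int e^{-i\xi t}\psi(t)\,dt$. Fix two even kernels.

* $K$ is a real Schwartz function, with $\widehat K$ supported by $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$.
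* $\Phi$ is the convolution of the Cauchy density with a Schwartz probability density whose Fourier transform is supported by $[-1,1]$.

Then $\Phi(t)\asymp(1+t^2)^{-1}$, and $\widehat\Phi$ is smooth away from $0$. Comparison with Cauchy densities gives $C_0\ge1$ such that, for all $b\ge1$,

$$|K|,\ |K'|,\ |K*\Phi_b|\le C_0\Phi,\qquad\Phi_b\le C_0b\,\Phi. \tag{6}$$

The *cells* at scale $\Omega$ are the intervals $\Delta_p=[p/\Omega,(p+1)/\Omega)$. If $v\ge0$, then $v*\Phi_\Omega$ varies by a bounded factor on each cell. Therefore

$$\{v*\Phi_\Omega>y\}\ \text{ meets at most }\ C\Omega\|v\|_1/y\ \text{ cells}. \tag{7}$$

## 3 $L_1$ consistency and rates of convergence of phase-type estimators

**Theorem 3.1** *Let $f$ be a density on $(0,\infty)$ satisfying (3), let $k_n\to\infty$, and let $\hat g_n$ satisfy (2). Then*

$$\mathbb E\int_0^\infty|\hat g_n-f|\longrightarrow0\qquad\text{if and only if}\qquad k_n/n^2\longrightarrow0.$$

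The proof rests on three lemmas, which assume (3) and are proved in Section 4.3. Put

$$\rho=\max(1,\sqrt k/n),\qquad\varphi_M(r)=\max\{-M,\min(\log r,M)\}.$$

The first lemma controls high peaks at the observations.

**Lemma 3.1** *As $M\to\infty$,*

$$\sup_{n,k}\ \mathbb E\sup_{g\in\mathcal P_k}P_n\log^+\frac{g}{\rho e^Mf}\longrightarrow0.$$

The second is a uniform law of large numbers.

**Lemma 3.2** *If $k_n/n^2\to0$, then for each $M>0$,*

$$\mathbb E\sup_{g\in\mathcal P_{k_n}}\big(P_n\varphi_M(g/f)-P\varphi_M(g/f)\big)^+\longrightarrow0.$$

The third limits the overfitting that is possible close to $f$.

**Lemma 3.3** *If $k_n\to\infty$, then for each $\eta>0$ there is $\delta'>0$ such that*

$$\limsup_{n}\ \mathbb E\sup_{g\in\mathcal P_{k_n},\ \|g-f\|_1\le\delta'}P_n\{g>(1+\eta\rho)f\}\le\eta.$$

### 3.1 Proof of Theorem 3.1

*Sufficiency.* Suppose that $k_n/n^2\to0$, so that eventually $\rho=1$. From $\varphi_M(r)\le2(\sqrt r+e^{-M/2}-1)$ we get

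$$P\varphi_M(g/f)\le2e^{-M/2}-\int(\sqrt g-\sqrt f)^2\le2e^{-M/2}-\tfrac14\|g-f\|_1^2.$$

Take $g_0$ as in (4). For large $n$ it lies in $\mathcal P_{k_n}$, so $\ell_n(\hat g_n)\ge\ell_n(g_0)-\epsilon_n$. Since $\log r\le\varphi_M(r)+\log^+(re^{-M})$,

$$\tfrac14\|\hat g_n-f\|_1^2\le2e^{-M/2}+(P_n-P)\varphi_M(\hat g_n/f)+P_n\log^+\frac{\hat g_n}{e^Mf}+P_n\log^+\frac f{g_0}+\epsilon_n.$$

Take expectations and apply Lemmas 3.1 and 3.2. Let $n\to\infty$, then $M\to\infty$ and $\epsilon\to0$.

*Necessity.* Suppose that $\hat g_n$ is consistent, and restrict attention to a subsequence on which $k_n\ge\epsilon n^2$ for some $\epsilon>0$. For $0<\delta<1$ and every $g$,

$$\ell_n(g)-\ell_n(f)\le\log(1+\delta\rho)+\Big(M+\log\frac1\delta\Big)P_n\{g>(1+\delta\rho)f\}+P_n\log^+\frac g{\rho e^Mf}.$$

Choose $M$ large and then $\delta$ small. Lemmas 3.1 and 3.3 and Markov's inequality show that, for every $\eta>0$,

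$$\Pr\{\ell_n(\hat g_n)-\ell_n(f)\le\log(1+\eta\rho)+\eta\}\to1. \tag{8}$$

We now find constants $\theta,C_1>0$ such that, with probability tending to one,

$$\sup_{g\in\mathcal P_k}\ell_n(g)-\ell_n(f)\ge\max(\theta,\log\rho-C_1). \tag{9}$$

For small $\eta$, the right side exceeds $\log(1+\eta\rho)+2\eta$ for all $\rho\ge1$. Thus (9) contradicts (2) and (8).

For the second term of the maximum, assign $r_m=\lceil k/(8+8m^2)\rceil$ phases to each interval $[2^m,2^{m+1})$ that contains an observation. This uses at most $k/2+n\le k$ phases for large $n$. To an observation $X_i$ in that interval attach the gamma density with rate $\lambda_m=r_m/2^{m+1}$ and shape $\lceil\lambda_mX_i\rceil\le r_m$. The average $g$ of these $n$ densities is in $\mathcal P_k$. By Stirling's formula,

$$X_ig(X_i)\ge \frac{c\sqrt k}{n(1+|\log X_i|)}.$$

The law of large numbers gives the bound $\log\rho-C_1$.

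For the first term we may take $k=\lfloor\epsilon n^2\rfloor$. Choose $M$ so that $A=\{x\in[1/M,M]:f(x)\le M\}$ has positive probability. Cut $[1/M,M]$ into $O(n)$ intervals of length at most $1/n$. By Stirling's formula there is $c_1>0$ such that each interval has a gamma density exceeding $c_1n$ on it, with rate $k/(4M)$ and integer shape at most $k/2$. Fix an integer $q$ with $q\log(1+c_1/M)\ge8$.

The part of $A$ in each interval has probability at most $M/n$, so at least $cn$ of these parts have probability at least $c/n$. The number of parts containing $q$ or more observations therefore has mean at least $cn$. Its variance is $O(n)$, because changing one observation changes it by at most one. Hence, for some $\theta\in(0,\frac12)$, there are $\lfloor\theta n\rfloor$ such parts with probability tending to one.

Let $g_1$ be the average of their gamma densities. Then $\theta g_1\ge c_1$ at $q\lfloor\theta n\rfloor$ observations in $A$, and

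$$P_n\log\frac{(1-\theta)f+\theta g_1}{f}\ge\log(1-\theta)+\frac{8\lfloor\theta n\rfloor}{n}\ge2\theta.$$

Replacing $f$ in the numerator by $g_0$ costs at most $P_n\log^+(f/g_0)$. By (4), we can fix $g_0$ so that this is below $\theta$ with probability tending to one. As $(1-\theta)g_0+\theta g_1\in\mathcal P_k$ for large $n$, (9) follows. ∎

The comparison densities used above come from chains without cycles. Theorem 3.1 therefore also holds for maximum likelihood over acyclic chains.

We next turn to the rate of convergence.

**Theorem 3.2** *There is $L_0$ such that, for $L\ge L_0$ and all $n,k\ge1$,*

$$c\Big(\frac1k+n^{-2/5}\Big)\le\inf_{\tilde g}\sup_{f\in\mathcal H(L)}\mathbb E\int_0^\infty|\tilde g-f|\le C_L\Big(\frac1k+n^{-2/5}\Big).$$

*The infimum is over all estimators with values in $\mathcal P_k$. The upper bound is attained by the smoothed histogram with $\min(k,\lceil n^{2/5}\rceil)$ bins.*

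We need one more lemma, also proved in Section 4.3.

**Lemma 3.4** *Let $\delta>0$. A subset of $\mathcal P_k$ whose distinct members satisfy $|\{t\in I:|g(t)-g'(t)|>\delta\}|>\delta$ has at most $\exp(C_\delta\sqrt k)$ elements.*

**Proof of Theorem 3.2.** The upper bound is Lemma 2.1. The lower bound $cn^{-2/5}$ is classical and holds for all estimators; see Devroye and Györfi (1985, Chapter 4). It remains to find $f\in\mathcal H(L)$ at distance at least $c/k$ from $\mathcal P_k$.

Fix smooth densities $f_0$ and $p$, supported by $[0,\frac12]$ and $[0,4]$, with $p\ge\frac12$ on $I$. Fix a smooth $\zeta$ supported by $[0,1]$, with $\int\zeta=0$, $|\zeta|\le\frac12$, and $\zeta=\frac12$ on an interval of length $\frac14$. For $w\in\{0,1\}^d$ put

$$p_w(t)=p(t)+\sum_{j=0}^{d-1}w_j\zeta\big(d(t-1)-j\big),\qquad f_w(x)=(1-d^{-2})f_0(x)+8d^{-2}p_w(8x-4).$$

These densities belong to $\mathcal H(L_0)$, with $L_0$ independent of $d$.

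Let $\epsilon=1/2000$, and suppose that every $f_w$ is within $\epsilon d^{-2}$ of a member of $\mathcal P_k$. Restart that chain at time $\frac12$, rescale and normalize. This gives $g_w\in\mathcal P_k$ with $\|g_w-p_w\|_1\le2\epsilon$.

By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ words $w$ at mutual Hamming distance at least $d/4$. For two of them, $|p_w-p_{w'}|=\frac12$ on a subset of $I$ of measure at least $\frac1{16}$. Hence $|g_w-g_{w'}|\ge\frac14$ on a subset of measure at least $\frac1{16}-32\epsilon>\frac1{32}$. Lemma 3.4 gives $d\le C\sqrt k$. For $d=\lfloor C\sqrt k\rfloor+1$, some $f_w$ is therefore at distance at least $\epsilon d^{-2}\ge c/k$ from $\mathcal P_k$. ∎

## 4 The fine structure of general phase-type densities

### 4.1 Main result of the section

The next theorem describes the part of a phase-type density that lies above the frequency $\sqrt k$. It uses an auxiliary randomization, whose probability and expectation are written $\mathbb P_*$ and $\mathbb E_*$. Throughout, $a=1/20$.

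**Theorem 4.1** *There are absolute constants $C,\Lambda_0$ with the following property. Let $k\ge1$, $H\ge1$, $\Lambda\ge\Lambda_0$, and put*

$$\Omega=\Lambda\sqrt k,\qquad s=C\sqrt k\,H^{-1}\Lambda^{-a}.$$

*There is a random family $\mathcal F$ of at most $e^s$ pairs $(E,F)$, where $E\subset I$ is a Borel set and $F$ is a continuous function. If $s<1$, the only pair is $(\emptyset,0)$.*

*For every $g\in\mathcal P_k$ and every measure $\nu$ on $I$ of mass at most one, the following holds with $\mathbb P_*$-probability at least $\frac12$. There are a pair $(E,F)\in\mathcal F$, a union $U$ of at most $s$ intervals, and a Borel set $N$ with*

$$|E\cup U|\le C(H^{-1}+\Lambda^{-a}),\qquad\nu(N)+|N|\le C\Lambda^{-a},$$

*such that, at every $t\in I\setminus(E\cup U\cup N)$ with $g*\Phi_\Omega(t)\le H$,*

$$g(t)\le CH,\qquad|g(t)-g*K_\Omega(t)-F(t)|\le CH\Lambda^{-a}.$$

The proof uses several known devices:

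* loop erasure, from Lawler (1980);
* the form of the Laplace transform of a return probability, from Kingman (1972);
* Bernoulli components of random variables, as in Aizenman, Germinet, Klein and Warzel (2009);
* random sets that meet long paths, as in Ullman and Yannakakis (1991);
* Maurey's sampling argument, with the counting of Carl (1985).

### 4.2 Proof of Theorem 4.1

Call $\psi$ *admissible* if it is a real Schwartz function and the support of $\widehat\psi$ is a compact subset of $[-1,1]\setminus\{0\}$. Constants in the next four lemmas may depend on $\psi$. Put $\beta_d=(\delta_0+\delta_d)/2$.

**Lemma 4.1** *If $\psi$ is admissible, $d_1,\dots,d_r\in[0,1]$ and $\sum d_l^2\ge v\ge0$, then $\|\psi*\beta_{d_1}*\dots*\beta_{d_r}\|_1\le Ce^{-cv}$.*

**Proof.** Removing factors cannot decrease the norm, so assume that $\sum d_l^2\le v+1$. After a translation, the Fourier transform is $\widehat\psi(\xi)\prod\cos(\xi d_l/2)$. This function and its derivative are bounded by $C(1+v)e^{-cv}$. Now use $\|u\|_1\le C(\|\widehat u\|_2+\|\widehat u'\|_2)$. ∎

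**Lemma 4.2** *Let $p(t)$ be the probability that a finite, possibly killed, Markov chain started at $x$ is at $x$ at time $t$. Let $\mu$ be the law with density proportional to $e^{-\Omega t}p(t)$, where $\Omega>0$. Then $\mu=\mu'*\int\beta_t\,\mu(dt)$ for some probability measure $\mu'$.*

**Proof.** Let $\lambda$ be the exit rate of $x$. Let $\phi$ be the Laplace transform of the possibly defective time from leaving $x$ to returning to it. The Laplace transform of $p$ is $R(z)=1/(z+\lambda-\lambda\phi(z))$. That of $\mu$ is therefore $1/(1+\Psi)$, where

$$\Psi(z)=R(\Omega)\big\{z+\lambda\phi(\Omega)-\lambda\phi(\Omega+z)\big\}$$

is the Laplace exponent of a subordinator. Now

$$\frac1{1+\Psi}=\frac2{2+\Psi}\cdot\frac12\Big(1+\frac1{1+\Psi}\Big).$$

The first factor is the transform of that subordinator at an independent exponential time of rate $2$. ∎

The central step treats one band of frequencies.

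**Lemma 4.3** *Let $\psi$ be admissible, $H\ge1$, $\Lambda\ge5$, $\Omega=\Lambda\sqrt k$ and $g\in\mathcal P_k$. There are real integrable functions $W$ and $e$, whose Fourier transforms vanish at $0$ and outside $[-\Omega,\Omega]$, such that*

$$\|W\|_1\le C,\qquad\|\widehat W\|_1\le C(H\sqrt k)^{1/2}\Lambda^{-1/4},\qquad\|e\|_1\le C\Lambda^{-2},$$

*and $|g*\psi_\Omega-W-e|\le CH/\Lambda$ on $I\cap\{g*\Phi_\Omega\le H\}$.*

**Proof.** Put $B=\Lambda^{1/10}$ and $J=\lceil\Omega/4\rceil$. Let $Z$ be a chain representing $g$, with jump rates $q_{xy}$.

*Step 1: splitting the trajectories.* Let $0=\tau_0<\tau_1<\cdots$ be the times of an independent Poisson process of rate $\Omega$. The restrictions of $Z$ to $[\tau_{j-1},\tau_j]$, $1\le j\le J$, are called *pieces*. Independently of everything else, declare each piece *active* with probability $B/J$.

A piece is *wide* if it visits more than $\Omega/B$ transient states. Given a set $\mathcal S$ of transient states, a piece is *free* if it avoids $\mathcal S$.

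Include each state in $\mathcal S$ independently with probability $B^2/\Omega$. A wide piece is then free with probability at most $e^{-B}$. By Markov's inequality, we can fix a nonrandom $\mathcal S$ for which

$$\operatorname{card}\mathcal S\le3kB^2/\Omega,\qquad\Pr\{\text{at least }J/20\text{ pieces are wide and free}\}\le60e^{-B}. \tag{10}$$

Let $S$ be the first time at which an active piece is in $\mathcal S$. Write $g=g^{(1)}+g^{(2)}+g^{(3)}$, where the terms are the densities of $T$ on the events

$$\{S<\infty\},\qquad\mathcal E=\{S=\infty,\ T>\tau_J\},\qquad\{S=\infty,\ T\le\tau_J\}.$$

Since $\Pr\{\tau_J>\frac12\}\le Ce^{-c\Omega}$ and $\psi$ decays rapidly, $|g^{(3)}*\psi_\Omega|\le C/\Omega$ on $I$.

*Step 2: the term $g^{(2)}$.* Put $e=g^{(2)}*\psi_\Omega$. On $\{T>\tau_J\}$, erase the loops of each free piece as follows. Let $x_1$ be its first state. If the piece ends at $x_1$, stop. Otherwise let $x_2$ be the state entered at its last exit from $x_1$, and continue in the same way.

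This gives distinct states $x_1,\dots,x_r$. The successive last exits cut the duration of the piece into times $D_1,\dots,D_r$. Given $x_1$, the joint density of these states and times is

$$\Omega\prod_{l<r}q_{x_lx_{l+1}}\prod_{l\le r}e^{-\Omega t_l}p_l(t_l),$$

where $p_l$ is the return probability at $x_l$ of the chain killed on $\mathcal S\cup\{x_1,\dots,x_{l-1}\}$.

Condition on the states at $\tau_0,\dots,\tau_J$, on which pieces are active and which are free, and on the sequence $(x_l)$ of each free piece. This information determines $\mathcal E$. By the product formula and the Markov property, on $\mathcal E$ all the times $D_l$ are conditionally independent of each other and of the rest of $T$. Each has a law covered by Lemma 4.2.

The conditional law of $T$ thus has, as a convolution factor, the conditional expectation of $\mathop{\ast}_l\beta_{D_l}$. Here $l$ runs over the times of all free pieces. Consequently,

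$$\|e\|_1\le\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big\|\psi_\Omega*\mathop{\ast}_l\beta_{D_l}\big\|_1\Big]. \tag{11}$$

On $\mathcal E$, outside an event of probability at most $Ce^{-cB}$, three things hold.

* At least $J/5$ pieces have duration in $[1/(2\Omega),1/\Omega]$. This follows from Hoeffding's inequality, since $e^{-1/2}-e^{-1}>1/5$.
* Fewer than $J/20$ pieces meet $\mathcal S$. Indeed, the chance that $J/20$ or more given pieces are all inactive is at most $e^{-B/20}$.
* Fewer than $J/20$ pieces are wide and free, by (10).

So at least $J/10$ pieces are free, are not wide, and have duration in $[1/(2\Omega),1/\Omega]$. In each of them $\Omega D_l\le1$, and the Cauchy–Schwarz inequality gives $\sum_l(\Omega D_l)^2\ge B/(4\Omega)$. The total over these pieces is at least $B/160$. Lemma 4.1 and (11) yield

$$\|e\|_1\le Ce^{-cB}\le C\Lambda^{-2}.$$

*Step 3: the term $g^{(1)}$.* For $h\in\mathcal S$, let $\mu_h$ be the law of $S$ on $\{S<\infty,\ Z_S=h\}$. Let $\pi_h$ be the law of the absorption time from $h$. The strong Markov property gives

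$$g^{(1)}=\sum_{h\in\mathcal S}\mu_h*\pi_h,\qquad\sum_{h\in\mathcal S}\mu_h(\mathbb R)\le1.$$

Let $\mu_{hp}$ and $\pi_{hq}$ be the restrictions of these measures to $\Delta_p$ and $\Delta_q$. Denote their masses by $x_{hp}$ and $y_{hq}$.

A cell meets at most two pieces on average. It therefore meets an active piece with probability at most $2B/J$, and this event is independent of $Z$. Hence

$$x_{hp}\le(2B/J)\Pr\{Z\text{ visits }h\text{ during }\Delta_p\}.$$

Applying the strong Markov property at the first such visit, we obtain

$$x_{hp}\,y_{hq}\le\frac{8B}\Omega\int_{\Delta_p+\Delta_q}g.$$

Suppose that $g*\Phi_\Omega(t)\le H$ and that $\Delta_p+\Delta_q$ comes within $B/\Omega$ of $t$. The last integral is then at most $CB^2H/\Omega$, so

$$x_{hp}\,y_{hq}\le\kappa:=CB^3H/\Omega^2. \tag{12}$$

Omitting terms of mass zero, define

$$W_0=\sum_{h,p,q}\min\Big(1,\frac\kappa{x_{hp}y_{hq}}\Big)\,\mu_{hp}*\pi_{hq},\qquad W=W_0*\psi_\Omega.$$

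Then $0\le W_0\le g^{(1)}\le g$, so $\|W\|_1\le C$. For $t$ as above, (12) shows that $W_0=g^{(1)}$ within distance $B/\Omega$ of $t$. Therefore

$$|g^{(1)}*\psi_\Omega(t)-W(t)|\le H\sup_{|x|\ge B}\frac{|\psi(x)|}{\Phi(x)}\le CH/\Lambda.$$

It remains to bound $\widehat W$. If $\chi$ is the Cauchy law of scale $\frac12$, then $\min(1,1/x)=\int x^{-1/2+iu}\chi(du)$. This separates the indices $p$ and $q$:

$$W_0=\sum_h\int\kappa^{1/2-iu}\Big(\sum_px_{hp}^{-1/2+iu}\mu_{hp}\Big)*\Big(\sum_qy_{hq}^{-1/2+iu}\pi_{hq}\Big)\,\chi(du).$$

The sums converge in total variation, because absorption times have exponential tails. For a complex measure $\mu$, Plancherel's identity applied to $\mu*\mathbf 1_{[0,1/\Omega]}$ gives

$$\int_{-\Omega}^\Omega|\widehat\mu|^2\le C\Omega\sum_p|\mu|(\Delta_p)^2.$$

For the two factors above, the sums on the right equal $\mu_h(\mathbb R)$ and $1$. The Cauchy–Schwarz inequality, (10) and (12) now give

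$$\|\widehat W\|_1\le C\Omega\sqrt\kappa\sum_h\mu_h(\mathbb R)^{1/2}\le C\Omega(\kappa\operatorname{card}\mathcal S)^{1/2}\le C\big(H\sqrt k\,B^5/\Lambda\big)^{1/2}.$$

Since $B^5=\Lambda^{1/2}$, the lemma is proved. ∎

We now replace $W$ by a member of a small family.

**Lemma 4.4** *Let $\psi,H,\Lambda,\Omega$ be as in Lemma 4.3, and put $s=C\sqrt k\,H^{-1}\Lambda^{-a}$. There is a random family of at most $e^s$ continuous functions, equal to $\{0\}$ if $s<1$, with the following property. For every $g\in\mathcal P_k$ there is a union $U$ of at most $s$ cells, with $|U|\le C/H$, such that every measure $\nu$ on $I$ of mass at most $2$ satisfies*

$$\mathbb E_*\min_F\ \nu\big\{t\notin U:\ g*\Phi_\Omega(t)\le H,\ |g*\psi_\Omega(t)-F(t)|>CH\Lambda^{-a}\big\}\le C\Lambda^{-a}.$$

**Proof.** Put $\epsilon=\Lambda^{-a}$, $\eta=H\epsilon$ and $R=(H\sqrt k)^{1/2}\Lambda^{-1/4}$. Take $W$ and $e$ from Lemma 4.3. By Bernstein's inequality,

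$$\sum_p\sup_{\Delta_p}|e|\le\Omega\|e\|_1+\|e'\|_1\le2\Omega\|e\|_1.$$

Let $U$ be the union of the cells on which $|e|$ somewhere exceeds $\eta$. It satisfies the stated bounds, and it remains to approximate $W$.

Let $\log\sigma$ be uniform on $[\log\sigma_0,\log2\sigma_0]$, where $\sigma_0=\eta\epsilon$. The sums $\sum_{y/2\le l\le y}1/l$ are bounded in $y$, so every $v\ge0$ satisfies

$$\mathbb E_*\sum_{l\ne0}v(l\sigma)\le C\|v\|_1/\sigma_0. \tag{13}$$

The same holds for $2\pi/\sigma$, with $\pi/\sigma_0$ in place of $\sigma_0$. Since $W$ is integrable and band-limited, Poisson summation gives

$$W^\sigma(t):=\sum_jW(t+2\pi j/\sigma)=\frac\sigma{2\pi}\sum_{0<|l|\le\Omega/\sigma}\widehat W(l\sigma)e^{il\sigma t}.$$

Apply (13) to both sums. First, $\mathbb E_*|W^\sigma(t)-W(t)|\le C\eta\epsilon$ for each $t$. Second, with $\mathbb P_*$-probability at least $1-C\epsilon$, the function $W^\sigma$ is a convex combination of

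$$0,\qquad\pm(R/\epsilon)\cos l\sigma t,\qquad\pm(R/\epsilon)\sin l\sigma t,\qquad1\le l\le\Omega/\sigma. \tag{14}$$

We work on this event. Put

$$s'=R^2/(\eta^2\epsilon^4)=\sqrt k\,H^{-1}\Lambda^{-1/5}\le s.$$

If $s'<1$, then $|W^\sigma|\le\eta\epsilon$, and we take the family $\{0\}$. Otherwise take all averages of $m=\lceil s'\rceil$ functions from (14). Sampling them independently from the convex combination shows that some average $F$ satisfies

$$\int|F-W^\sigma|\,d\nu\le\frac{2R}{\epsilon\sqrt m}\le2\eta\epsilon.$$

By counting multisets, the logarithm of the number of averages is at most

$$m\Big\{1+\log\Big(1+\frac{4\Omega}{\sigma_0m}\Big)\Big\}\le Cs'\log\Lambda\le s.$$

Markov's inequality at level $\eta$ completes the proof. ∎

We can now prove Theorem 4.1. Put $\gamma=C_0+2$ and $b=(2\gamma)^{1/a}$, and set

$$\Omega_j=b^j\Omega,\qquad H_j=\gamma^jH,\qquad u_j=g*\Phi_{\Omega_j}.$$

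The functions $\psi^1=\Phi-\Phi*K_{1/b}$ and $\psi^2=K-K_{1/b}$ are admissible. By (6), for $j\ge1$,

$$u_j\le C_0b\,u_{j-1},\qquad u_j\le C_0u_{j-1}+g*\psi^1_{\Omega_j}. \tag{15}$$

Since $g$ is bounded and continuous on $(0,\infty)$, we also have, on $I$,

$$g-g*K_\Omega=\sum_{j\ge1}g*\psi^2_{\Omega_j}. \tag{16}$$

For $i=1,2$ and $j\ge1$, apply Lemma 4.4 to $\psi^i$, with $b^j\Lambda$ and $C_0bH_{j-1}$ in place of $\Lambda$ and $H$. As the measure, use the sum of $\nu$ and Lebesgue measure on $I$. Let $F_j^i$ be the minimizing function, $U^i_j$ the union of cells, and $N^i_j$ the set whose measure is minimized.

The complexity bounds in these applications are at most $C2^{-j}\sqrt k\,H^{-1}\Lambda^{-a}$. In particular, the families reduce to $\{0\}$ for large $j$. The tolerances are at most $\eta_j=C2^{-j}H\Lambda^{-a}$. Choose $\Lambda_0$ so that $\sum\eta_j\le H/2$, and define

$$F=\sum_jF^2_j,\qquad E=\{F>H\}\cup\bigcup_j\{F^1_j>H_{j-1}\},\qquad U=\bigcup_{i,j}U^i_j,\qquad N=\bigcup_{i,j}N^i_j.$$

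The number of possible pairs $(E,F)$ and the number of intervals in $U$ obey the stated bounds, and $|U|\le C/H$. By Markov's inequality, $\nu(N)+|N|\le C\Lambda^{-a}$ with $\mathbb P_*$-probability at least $\frac12$.

Let $t\notin U\cup N$ satisfy $u_0(t)\le H$, and $F^1_j(t)\le H_{j-1}$ for all $j$. We claim that $u_j(t)\le H_j$ for all $j$. If this holds for $j-1$, the first inequality in (15) shows that both approximations at step $j$ are valid at $t$. The second inequality then gives

$$u_j(t)\le C_0H_{j-1}+H_{j-1}+\eta_j\le H_j.$$

All the approximations are thus valid at $t$, and (16) gives

$$|g(t)-g*K_\Omega(t)-F(t)|\le\sum_j\eta_j. \tag{17}$$

If also $F(t)\le H$, then $g(t)\le(C_0+2)H$ by (6).

Finally we bound $|E|$. Outside $U\cup N$, the inequality $F^1_j>H_{j-1}$ forces $u_j>H_{j-1}$ or $|g*\psi^1_{\Omega_j}|>H_{j-1}/2$. These sets have measure at most $C/H_{j-1}$, which sums to at most $C/H$. At the remaining points, (17) shows that $F>H$ forces $u_0>H$ or $|g-g*K_\Omega|>H/2$. These sets have measure at most $C/H$. Hence $|E|\le C/H+|N|$. ∎

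### 4.3 Proofs of Lemmas 3.1–3.4

Let $\nu$ be the restriction of $P_n$ to $I$, and put

$$\omega(y)=\sup\{P(A):A\subset I,\ |A|\le y\}.$$

Then $\omega(y)\to0$ as $y\to0$. Let $U_0$ be the union of the cells that meet $I\cap\{g*\Phi_\Omega>H\}$. By (7), it has at most $C\Omega/H$ cells, and $|U_0|\le C/H$.

The randomization is handled in the same way each time. Suppose that a finite class of bounded functions is built from $\mathcal F$, and let $D$ be the maximum of $|P_nG-PG|$ over this class. We have $\mathbb P_*\{D\le3\mathbb E_*D\}\ge\frac23$. For each sample and each $g$, we may therefore choose a realization of $\mathcal F$ that satisfies both this inequality and the conclusion of Theorem 4.1. The variable $\mathbb E_*D$ does not depend on $g$, and (5) bounds its expectation.

By scale invariance, bounds proved on $I$ apply on each $I_m=[2^m,2^{m+1})$, through the densities $2^mg(2^m\cdot)$ and $2^mf(2^m\cdot)$.

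**Proof of Lemma 3.1.** The set $I\cap\{g>CH\}$ is contained in $E\cup U\cup U_0\cup N$. Since $s\le C\Omega/H$, (5) gives

$$\mathbb E\sup_gP_n(I\cap\{g>CH\})\le2\omega(CH^{-1}+C\Lambda^{-a})+C\Lambda^{-a}+C\sqrt{\Omega/(Hn)}.$$

When a complexity bound is below one, the corresponding sets are empty, so this holds in all cases.

For an integer $l\ge1$, take $H=\rho e^l$ and $\Lambda=\Lambda_0e^{l/2}$. The right side is then at most $2\omega(Ce^{-l/40})+Ce^{-l/40}$. Also,

$$\omega(y)\le P(I\cap\{f>e^{l/80}\})+e^{l/80}y.$$

Summing over the intervals $I_m$ with $|m|\le l$, we obtain

$$\mathbb E\sup_gP_n\{xg(x)>C\rho e^l\}\le P\{|\log_2x|>l\}+2P\{xf(x)>e^{l/80}\}+Cle^{-l/80}.$$

By (3), the right side is summable in $l$. It does not depend on $n$ or $k$. Summing its tail shows that $\mathbb E\sup_gP_n\log^+(xg(x)/(\rho e^{M/2}))\to0$ as $M\to\infty$, uniformly in $n$ and $k$. To finish, use the integrability of $\log(X_1f(X_1))$ and

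$$\log^+\frac g{\rho e^Mf}\le\log^+\frac{xg}{\rho e^{M/2}}+\log^+\frac{e^{-M/2}}{xf}.\qquad∎$$

In Lemmas 3.2 and 3.3 the integrands are bounded. All but finitely many $I_m$ can thus be discarded at an arbitrarily small cost, and it suffices to work on $I$.

**Proof of Lemmas 3.2 and 3.4.** Fix $\delta>0$. Choose $H$, and then $\Lambda$, so that the approximation error in Theorem 4.1 is at most $\delta/2$, and so that $\nu(N)\le\delta$ and $|E\cup U\cup U_0\cup N|\le\delta$.

On $I\setminus U_0$, (6) bounds $|g*K_\Omega|$ by $C_0H$ and its derivative by $C_0H\Omega$. On that set, $g*K_\Omega$ is therefore within $\delta/2$ of a step function $V$ from a fixed family of at most $\exp(C_\delta\sqrt k)$ functions. The function $G=(V+F+\delta)^+$ satisfies

$$g\le G\le g+2\delta\quad\text{on }I\setminus(E\cup U\cup U_0\cup N). \tag{18}$$

For each realization of $\mathcal F$, there are at most $\exp(C_\delta\sqrt k)$ possible functions $G$.

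The function $\varphi_M$ is nondecreasing, bounded by $M$ and $e^M$-Lipschitz. With all integrals restricted to $I$, (18) gives

$$P_n\varphi_M(g/f)\le P_n\varphi_M(G/f)+2M\{P_n(E)+P_n(U\cup U_0)+\delta\},$$

$$P\varphi_M(G/f)\le P\varphi_M(g/f)+2\delta e^M+2M\omega(\delta).$$

By (5), replacing $P_n$ by $P$ on the right of the first line has expected cost at most $C_{\delta,M}(\sqrt k/n)^{1/2}$, uniformly in $g$. Also, $P(E)$ and $P(I\cap(U\cup U_0))$ are at most $\omega(\delta)$. Let $n\to\infty$ and then $\delta\to0$. This proves Lemma 3.2.

For Lemma 3.4, use (18) with $\nu=0$ and with $\delta/4$ in place of $\delta$. Given a finite separated set, averaging shows that some realization of $\mathcal F$ serves at least half of its members. Two of these members cannot share the same $G$. ∎

**Proof of Lemma 3.3.** Fix $\delta\in(0,1)$, and put $y=\delta\rho$ and $H=H'\rho$. Choose $H'\ge2/\delta$, and then $\Lambda$, depending only on $\delta$, so that in Theorem 4.1

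$$|E\cup U\cup N|\le\delta,\qquad\nu(N)\le\delta,\qquad s\le\delta^2n,$$

and the approximation error is at most $y/8$. For $\|g-f\|_1\le\delta'$, define

$$A_1=\{|g-f|*\Phi_\Omega>y/(8C_0)\},\qquad A_2=\{f*\Phi_\Omega>H/2\}\cup\{|f*K_\Omega-f|>y/8\}.$$

By (7), $A_1$ is covered by at most $C\Lambda n\delta'/\delta$ cells, of total length at most $C\delta'/\delta$. Choose $\delta'\le\delta^2$ so that these bounds are below $\delta^2n$ and $\delta$. The set $A_2$ is nonrandom and does not depend on $g$. Since $\Omega\to\infty$, we have $|A_2|\le\delta+o(1)$.

Let $A=E\cup U\cup N\cup A_1\cup A_2$. On $I\setminus A$ we have $g*\Phi_\Omega\le H$ and $|g*K_\Omega-f|\le y/4$, whence $|g-f-F|\le3y/8$. Within $I$, it follows that

$$\{g>f+y\}\subset\{F>y/2\}\cup A,\qquad\{F>y/2\}\subset\{g-f>y/8\}\cup A.$$

The second inclusion gives $|I\cap\{F>y/2\}|\le C\delta+o(1)$. Apply (5) to the sets $\{F>y/2\}$, $E$ and $U$, and to the cells covering $A_1$. The first inclusion then yields

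$$\limsup_n\mathbb E\sup_{\|g-f\|_1\le\delta'}P_n(I\cap\{g>f+\delta\rho\})\le C\omega(C\delta)+C\delta.$$

Finally, $f+\delta\rho\le(1+\eta\rho)f$ except on $I\cap\{f<\delta/\eta\}$, a set of probability at most $\delta/\eta$. Taking $\delta$ small proves the lemma. ∎

## 5 Conclusion

Two features of the $L_1$ theory of smoothed histograms hold for the whole phase-type model. When $f$ has finite mean and entropy and $k\to\infty$, the condition $k=o(n^2)$ is necessary and sufficient for the consistency of maximum likelihood. On the classes $\mathcal H(L)$ with $L\ge L_0$, the rate $n^{-2/5}$ requires a number of phases of order at least $n^{2/5}$, which is what the smoothed histogram uses.

Theorem 3.1 concerns global maximizers of the likelihood, up to $\epsilon_n$. It does not cover arbitrary local maxima reached by the EM algorithm, and it does not determine the rate of convergence of $\hat g_n$.

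## References

Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). *On Bernoulli decompositions for random variables, concentration bounds, and spectral localization.* Probab. Theory Related Fields, **143**, 219-238.

Aldous, D. and Shepp, L. (1987). *The least variable phase type distribution is Erlang.* Stochastic Models, **3**, 467-473.

Asmussen, S., Nerman, O. and Olsson, M. (1996). *Fitting phase-type distributions via the EM algorithm.* Scand. J. Statist., **23**, 419-441.

Bouezmarni, T., Mesfioui, M. and Rolin, J. M. (2003). *$L_1$ rate of convergence of asymmetric kernel density estimators and smoothed histograms.* IAP Statistics Network, Technical Report 0339.

Bouezmarni, T. and Scaillet, O. (2005). *Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data.* Econometric Theory, **21**, 390-412.

Carl, B. (1985). *Inequalities of Bernstein-Jackson-type and the degree of compactness of operators in Banach spaces.* Ann. Inst. Fourier, **35**, 79-118.

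Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Gawronski, W. and Stadtmüller, U. (1980). *On density estimation by means of Poisson's distribution.* Scand. J. Statist., **7**, 90-94.

Geman, S. and Hwang, C.-R. (1982). *Nonparametric maximum likelihood estimation by the method of sieves.* Ann. Statist., **10**, 401-414.

Kingman, J. F. C. (1972). *Regenerative Phenomena.* Wiley, London.

Lawler, G. F. (1980). *A self-avoiding random walk.* Duke Math. J., **47**, 655-693.

Lee, S. C. K. and Lin, X. S. (2010). *Modeling and evaluating insurance losses via mixtures of Erlang distributions.* N. Am. Actuar. J., **14**, 107-130.

Neuts, M. F. (1981). *Matrix-Geometric Solutions in Stochastic Models.* Johns Hopkins University Press, Baltimore.

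Nguyen, H. D. (2026). *Approximation by mixtures of multivariate Erlang distributions.* arXiv:2603.18506.

Ouimet, F. (2026). *Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target.* arXiv:2602.10103.

Ullman, J. D. and Yannakakis, M. (1991). *High-probability parallel transitive-closure algorithms.* SIAM J. Comput., **20**, 100-125.

Wong, W. H. and Shen, X. (1995). *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.* Ann. Statist., **23**, 339-362.

Yao, R. (2002). *A proof of the steepest increase conjecture of a phase-type density.* Stochastic Models, **18**, 1-6.
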